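# Divergence and model adequacy: which smoothness classes preserve the parameter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth moment constrained model, the parameter of interest is estimated by projecting the data on a compact class of densities through a density power divergence $D_\alpha$, $0<\alpha\le1$. To cover data whose density lies outside the class, Broniatowski and Moutsouka assume that this projection preserves the parameter. We ask whether a class with this property exists, when the parameter is the expectation of a statistic. For every $\alpha$, no such class exists once the parameter set is too large. For a real parameter, and for the $L^2$ divergence in any dimension, one exists if and only if a single untruncated power family covers the parameter set. For the mean of a distribution on an interval, the parameter set can fill at most a proportion $\rho_\alpha$ of the interval, and we determine this constant. It equals $2/3$ for $\alpha=1$, and $(1-\rho_\alpha)^\alpha\to(\sqrt5-1)/2$ as $\alpha\to0$. For a mean, the obstruction disappears if the fitted densities may extend slightly beyond the sample space.

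## 1. Introduction

A semiparametric model combines a definition of the parameter of interest with regularity assumptions on the rest of the distribution. The latter are often a matter of convenience, and one would like the estimate of the parameter to survive their failure. Whether it does depends jointly on the regularity class and on the criterion.

### 1.1. Smooth models under moment conditions

Let the data take values in a compact set $K\subset\mathbb R^m$, and let $\mathcal M_\theta$ be the set of distributions $Q$ with $\int T\,dQ=\theta$, for a given statistic $T$. Broniatowski and Moutsouka [3] intersect each $\mathcal M_\theta$, $\theta\in\Theta$, with a bounded equicontinuous class $E$ of densities. They then minimize, first in $Q$ and then in $\theta$, the empirical form of the divergence of Basu, Harris, Hjort and Jones [1],

$$D_\alpha(Q,P)=\int\Big\{q^{1+\alpha}-\Big(1+\frac1\alpha\Big)q^\alpha p+\frac1\alpha\,p^{1+\alpha}\Big\},\qquad 0<\alpha\le 1 .$$

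The class and the divergence are linked by their condition

$$\inf_{Q\in\mathcal M_{\theta_0}\cap E}D_\alpha(Q,P_0)<\inf_{Q\in\mathcal M_{\theta}\cap E}D_\alpha(Q,P_0)\qquad\text{for all }\theta\ne\theta_0\text{ in }\Theta,\ P_0\in\mathcal M_{\theta_0}.\tag{M3}$$

It ensures that the procedure targets $\theta_0$ even when $P_0$ is not in $E$.

### 1.2. On the choice of the class

Given $K$, $T$, $\Theta$ and $\alpha$, can $E$ be chosen so that (M3) holds?

For the Kullback–Leibler divergence, which is the case $\alpha=0$, the exponential family generated by $T$ always works. For $\alpha>0$ one might expect a sufficiently rich class to work. We show that this is false.

- For every $T$ and $\alpha$, no class satisfies (M3) once $\Theta$ contains a certain compact set of interior values of the parameter (Theorem 3).
- If the parameter is real, or if $\alpha=1$, some class satisfies (M3) if and only if $\Theta$ is covered by one family of the form $q^\alpha=u+\lambda\cdot T+c$ (Theorem 4). Nuisance parameters therefore never enlarge the admissible $\Theta$.
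- Among classes of densities with support $K$, those satisfying (M3) are exactly the unions of such families (Theorem 2).
- For a mean, we find the maximal length of $\Theta$ on an interval (Theorem 5). On the unit ball of $\mathbb R^m$, for densities with full support, the maximal radius is asymptotic to $1/(\alpha m)$ (Theorem 6).

For instance, take $K=[0,1]$, $T(x)=x$, $\Theta=[0.1,0.9]$, and $\alpha=1$ or $\alpha=1/2$. Whatever the class $E$, there is a positive $C^\infty$ density with mean interior to $\Theta$ under which the estimator of the mean is inconsistent.

### 1.3. Related results

For likelihood, the question goes back to Gauss and Poincaré; see [2, 5]. The closest classical result is due to Gouriéroux, Monfort and Trognon [8]. They show that, among regular families indexed by their mean, pseudo maximum likelihood is consistent under every distribution exactly for the linear exponential families.

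For $D_\alpha$, the fact that projection on a power family with fixed support matches moments belongs to the theory of Bregman projections; see Csiszár and Matúš [4] and Gayen and Kumar [6]. It is recalled in Lemma 1. The latter authors note that it does not apply when the support moves. In [7] they characterize power families, among differentiable parametric families with a common support, through a generalized notion of sufficiency. Koenker and Mizera [9] obtain preservation of the mean from the invariance of a shape constraint under the addition of affine functions, and Proposition 2 uses their mechanism.

We know of no earlier converse for arbitrary compact classes, and of no earlier obstruction bearing on the size of $\Theta$.

### 1.4. Specificity of the present approach

The class $E$ need not be convex or parametric, and its densities may vanish. We first show that (M3) forces $E$ to be stable under the operations $q^\alpha\mapsto(q^\alpha+\lambda\cdot T+c)_+$. Because of the positive part, these operations cannot be undone. Moving the parameter back and forth over too large a set then produces steeper and steeper densities, which contradicts equicontinuity.

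This picture is borrowed from mechanics. For $\alpha=1$ the iteration is a discrete form of Moreau's sweeping process [11], and Step 1 of Section 7.4 is an analogue of Melan's shakedown theorem [10]. No result from that theory is used.

## 2. Notation and properties of the smooth model

### 2.1. Constraints

The set $K$ is compact, connected, and equal to the closure of its interior. Densities and unlabelled integrals refer to the uniform probability $\mu$ on $K$; this only multiplies $D_\alpha$ by a constant. The statistic $T:K\to\mathbb R^d$ is continuous, and

$$\mu(c+\lambda\cdot T=0)=0\quad\text{for all }(c,\lambda)\neq0 .\tag{G}$$

Let $\mathcal A$ be the space of the functions $c+\lambda\cdot T$, and let $C$ be the convex hull of $T(K)$. The parameter set $\Theta\subset\operatorname{int}C$ is a convex body, that is, a compact convex set with nonempty interior.

### 2.2. Regularity assumptions

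Put $\beta=1/\alpha\ge1$. We represent a continuous density $q$ by $u=q^\alpha$, an element of

$$\mathcal U=\Big\{u\in\mathcal C(K):\ u\ge0,\ \int u^\beta=1\Big\},$$

which carries the sup norm. We call $\tau(u)=\int Tu^\beta$ and $\tau(P)=\int T\,dP$ the means of $u$ and of $P$. The set $\tau(\mathcal U)$ is convex and dense in $C$, and it avoids $\partial C$ by (G). Hence $\tau(\mathcal U)=\operatorname{int}C$.

**Definition 1.** A *smooth class over* $\Theta$ is a compact set $E\subset\mathcal U$ with $\tau(E)=\Theta$. It has *full support* if each of its elements is positive on a dense subset of $K$.

Conditions (E1) and (E2) of [3] require the functions $q^\alpha$ to be uniformly bounded and uniformly Lipschitz. The closure of such a model is a smooth class. It has full support when the densities are bounded below, which is case (E2)(i) in [3].

### 2.3. The estimator

For a probability measure $P$ on $K$ let

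$$R_\alpha(u,P)=\int u^{\beta+1}-(\beta+1)\int u\,dP .$$

For $u,v\in\mathcal U$ the divergence is

$$D_\alpha(u,v)=R_\alpha(u,v^\beta\mu)-R_\alpha(v,v^\beta\mu)=(\beta+1)\int\varphi(u,v),\qquad \varphi(u,v)=\int_v^u(s^\beta-v^\beta)\,ds .$$

A *projection* of $P$ is a minimizer of $R_\alpha(\cdot,P)$ on $E$. The estimator $\widehat\theta_n$ is the mean of a measurably chosen projection of the empirical measure $P_n$.

Since $R_\alpha$ is jointly continuous, if $P_k\to P$ weakly then every limit point of projections of the $P_k$ is a projection of $P$.

### 2.4. Adequacy outside the smooth class

We impose (M3) only on distributions $P_0$ with a positive continuous density. Other readings of the condition are equivalent to this one.

**Proposition 1.** *For a smooth class over $\Theta$ the following are equivalent.*

1. *(M3) holds.*
2. *$\widehat\theta_n\to\tau(P)$ in probability under every $P$ with a positive $C^\infty$ density and $\tau(P)\in\operatorname{int}\Theta$.*
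3. *Every such $P$ has at least one projection with mean $\tau(P)$.*
4. *For every probability $P$ on $K$ with $\tau(P)\in\Theta$, all projections of $P$ have mean $\tau(P)$.*

*Proof.* Clearly 4 implies 1 and 2, and 1 implies 3. Under 2, almost surely along a subsequence, $P_n\to P$ weakly and $\widehat\theta_n\to\tau(P)$. This gives 3.

Assume 3. The distributions it concerns are weakly dense among those with mean in $\Theta$. Hence every $P$ with $\tau(P)\in\Theta$ has some projection with mean $\tau(P)$. Let $u$ be any projection of such a $P$, and put $P'=(P+u^\beta\mu)/2$. For $w\in E$,

$$R_\alpha(w,P')-R_\alpha(u,P')\ge\tfrac12D_\alpha(w,u),$$

so $u$ is the only projection of $P'$. As $\tau(P')\in\Theta$, we get $\tau(u)=\tau(P')$, and so $\tau(u)=\tau(P)$. ∎

**Remark 1.** If a relatively compact class satisfies (M3), its closure satisfies 3. Assuming $E$ closed is therefore no restriction.

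**Remark 2.** Under (M3), $\widehat\theta_n$ equals the sample mean of $T$ whenever the latter lies in $\Theta$. For interior $\theta_0$ it is thus asymptotically normal with covariance $\operatorname{Var}_{P_0}T$, whatever $\alpha$ and $E$.

## 3. Projection and tilting

**Definition 2.** A *power family over* a convex body $A$ is a family $(u_\theta)_{\theta\in A}$ in $\mathcal U$ such that $\tau(u_\theta)=\theta$ and $u_\theta-u_{\theta'}\in\mathcal A$ for all $\theta,\theta'$. If one exists, $A$ is said to be *covered*.

No positive part is taken in this definition.

**Lemma 1.** *A power family is compact. Every compact union of power families over $\Theta$ satisfies (M3).*

*Proof.* The differences $u_\theta-u_{\theta'}$ are bounded in $L^\beta$ and lie in a finite dimensional space, so the family is relatively compact. If $u-v\in\mathcal A$ and $\tau(u)=\tau(v)$, then $\int(u-v)(u^\beta-v^\beta)=0$, so $u=v$. Hence the family is closed.

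If $\tau(P)=\theta\neq\theta'$, the function $u_{\theta'}-u_\theta$ has the same integral under $P$ and under $u_\theta^\beta\mu$. Therefore $R_\alpha(u_{\theta'},P)-R_\alpha(u_\theta,P)=D_\alpha(u_{\theta'},u_\theta)>0$. ∎

For $u\in\mathcal U$ and $\lambda\in\mathbb R^d$ define the *tilt*

$$u[\lambda]=\big(u+\lambda\cdot T+c_u(\lambda)\big)_+ ,$$

where $c_u(\lambda)$ is the unique constant for which $u[\lambda]\in\mathcal U$.

**Lemma 2.** *Let $u\in\mathcal U$.*

*(a) The function $c_u$ is concave. In particular $\lambda\mapsto u[\lambda]$ is locally Lipschitz.*

*(b) For $\lambda\ne\lambda'$, $(\lambda-\lambda')\cdot\big(\tau(u[\lambda])-\tau(u[\lambda'])\big)>0$.*

*(c) If $u'=u+\lambda\cdot T+c$ belongs to $\mathcal U$, then for $t\in[0,1]$ we have $u[t\lambda]\in u+\mathcal A$ and $u[t\lambda]\ge(1-t)u+tu'$.*

*(d) If $d=1$, the map $\lambda\mapsto\tau(u[\lambda])$ sends $\mathbb R$ onto $\operatorname{int}C$.*

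*Proof.* (a) The hypograph of $c_u$ is $\{(\lambda,c):\int(u+\lambda\cdot T+c)_+^\beta\le1\}$, which is convex since $\beta\geq 1$.

(b) Put $\ell=(\lambda-\lambda')\cdot T+c_u(\lambda)-c_u(\lambda')$. The quantity equals $\int\ell\,(u[\lambda]^\beta-u[\lambda']^\beta)$. The integrand is nonnegative, and by (G) it is positive almost everywhere on $\{u[\lambda]>0\}$.

(c) By (a), $c_u(t\lambda)\ge tc$.

(d) We may assume $T(K)=[0,1]$. For $\lambda>0$ write $c_u(\lambda)=-\lambda s_\lambda$. From $\lambda^\beta\int(T-s_\lambda)_+^\beta\le1$ we get $\liminf s_\lambda\ge1$ as $\lambda\to\infty$. Since $u[\lambda]$ vanishes where $T\le s_\lambda-\|u\|_\infty/\lambda$, its mean tends to $1$. The case $\lambda\to-\infty$ is symmetric. ∎

**Lemma 3.** *Let $A$ be a convex body, and let $\mathcal F\subset\mathcal U$ be a compact set such that $\tau(\mathcal F)$ meets $\operatorname{int}A$. Suppose that for each $w\in\mathcal F$ with $\tau(w)\in\operatorname{int}A$, we have $w[\lambda]\in\mathcal F$ for all small $\lambda$. Then $\tau(\mathcal F)\supset A$.*

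*Proof.* The map $\lambda\mapsto\tau(w[\lambda])$ is continuous and injective, hence open by invariance of domain. So $\tau(\mathcal F)\cap\operatorname{int}A$ is nonempty, open and closed in $\operatorname{int}A$. The compact set $\tau(\mathcal F)$ thus contains $\operatorname{int}A$ and its closure. ∎

All the necessary conditions below rest on the following result, proved in the Appendix.

**Theorem 1.** *Let $E$ be a smooth class over $\Theta$ satisfying (M3). If $u\in E$ and $\tau(u[t\lambda])\in\Theta$ for all $t\in[0,1]$, then $u[\lambda]\in E$.*

**Theorem 2.** *A smooth class over $\Theta$ with full support satisfies (M3) if and only if it is a union of power families over $\Theta$.*

*Proof.* Sufficiency is Lemma 1. Conversely, assume (M3), take $u\in E$ with $\tau(u)\in\operatorname{int}\Theta$, and let $\mathcal F=E\cap(u+\mathcal A)$.

If $w\in\mathcal F$ has its mean in $\operatorname{int}\Theta$, then $w[\lambda]\in E$ for small $\lambda$, by Theorem 1. The function $w+\lambda\cdot T+c_w(\lambda)$ is nowhere negative, since otherwise $w[\lambda]$ would vanish on a nonempty open subset of $K$. Hence $w[\lambda]\in\mathcal F$. By Lemma 3, $\mathcal F$ is a power family over $\Theta$.

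If $\tau(u)\in\partial\Theta$, choose $v\in E$ with interior mean and let $u_k$ be a projection of $\big((1-1/k)u^\beta+v^\beta/k\big)\mu$. Then $\tau(u_k)\in\operatorname{int}\Theta$ and $u_k\to u$. For each $\theta\in\Theta$, the set $E\cap(u_k+\mathcal A)$ has an element with mean $\theta$. By compactness, so does $E\cap(u+\mathcal A)$. ∎

**Example 1.** The simulation in [3] uses $T(x)=x$, $\alpha=1/2$ and positive quadratic polynomials $q$ on $[0,1]$. Under (M3), $(\sqrt q+\ell)^2$ would be a polynomial for some affine $\ell\ne0$, so $q$ would be a perfect square. The density simulated there is not one, so that class does not satisfy (M3). The simulation itself is unaffected, since its data come from the class.

## 4. Existence of a class satisfying (M3)

When densities may vanish on open sets, Theorem 1 allows a class to contain truncated tilts, and these have means arbitrarily close to $\partial C$. Nevertheless, $\Theta$ cannot be arbitrary.

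**Theorem 3.** *There is a compact set $\Theta_0\subset\operatorname{int}C$, depending only on $K$, $T$ and $\alpha$, such that no smooth class over any $\Theta\supset\Theta_0$ satisfies (M3).*

**Theorem 4.** *Suppose that $d=1$ or $\alpha=1$. A smooth class over $\Theta$ satisfying (M3) exists if and only if $\Theta$ is covered.*

Both proofs are in the Appendix. By Theorem 2, the equivalence in Theorem 4 gives a necessary condition for all $d$ and $\alpha$ when the class has full support.

For $\alpha=1$ the criterion is explicit. After an affine change of $T$ and $\Theta$, assume

$$\int T=0,\qquad \int TT^{\top}=I.\tag{4.1}$$

Let $h_A(y)=\max_{\theta\in A}\theta\cdot y$. The power families over $A$ are the families $f+\theta\cdot T$, where $f$ is continuous, $\int f=1$, $\int fT=0$ and $f\ge h_A(-T)$. Writing $f=h_A(-T)+w$ with $w\ge0$, we see that $A$ is covered if and only if

$$\Delta(A):=(1,0)-\int(1,T)\,h_A(-T)\ \in\ \Gamma:=\{0\}\cup\{s(1,y):s>0,\ y\in\operatorname{int}C\}.\tag{4.2}$$

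**Corollary 1.** *Let $\alpha=1$ and assume (4.1). Some smooth class over $\Theta$ satisfies (M3) if and only if $\Delta(\Theta)\in\Gamma$. If $\Theta$ and the law of $T$ under $\mu$ are symmetric about $0$, this condition reads $\int\max_{\theta\in\Theta}\theta\cdot T\le1$.*

**Example 2.** Let $K=[0,1]$, $T(x)=x$, $\alpha=1$ and $\Theta=[a,b]$. The two extreme members of a power family are $12(b-a)(x-\frac12)_\pm+w$, with $w\ge0$. Their masses and means give

$$4\int xw=5a-b,\qquad 4\int(1-x)w=5(1-b)-(1-a).$$

So (M3) can be satisfied exactly when $b<5a$ and $1-a<5(1-b)$, or when $[a,b]=[\frac16,\frac56]$.

## 5. Estimating a mean

In this section $T(x)=x$. The proofs are in the Appendix.

### 5.1. On an interval

Put $\rho_1=2/3$. For $\alpha<1$ let $\gamma=\alpha/(1-\alpha)$, and let $\rho_\alpha$ be the unique root in $(0,1)$ of

$$\frac{\rho^{\beta+2}}{(\beta+1)(\beta+2)}=\int_\rho^1y^\beta\big[(y-\rho)^{-\gamma}-(y+\rho)^{-\gamma}\big]^{-1/\gamma}dy .\tag{5.1}$$

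For $\alpha=1/2$ this reduces to $\rho^5+10\rho^2=6$, so $\rho_{1/2}=0.758\ldots$

**Theorem 5.** *Let $K=[-1,1]$.*

*(a) If a smooth class over $[a,b]$ satisfies (M3), then $b-a\le2\rho_\alpha$.*

*(b) For $0<\rho\le\rho_\alpha$, some smooth class over $[-\rho,\rho]$ satisfies (M3). If $\rho<\rho_\alpha$, it can be chosen uniformly Lipschitz and bounded away from $0$.*

*(c) As $\alpha\to0$, $(1-\rho_\alpha)^\alpha\to(\sqrt5-1)/2$.*

### 5.2. On a ball

Let $K$ be the unit ball of $\mathbb R^m$. Write $\operatorname{vr}(A)=(\operatorname{vol}A/\operatorname{vol}K)^{1/m}$, and put

$$r_{m,\alpha}=\frac{\beta(m+\beta)}{(m+\beta)^2-1}>\frac1{1+\alpha m}.$$

**Theorem 6.** *(a) The centred ball of radius $r_{m,\alpha}$ is covered. Every smaller centred ball is covered by a family of positive functions.*

*(b) If a smooth class over $\Theta$ with full support satisfies (M3), then $\operatorname{vr}(\Theta)\le(m+1)/(\alpha m^2)$.*

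*(c) If $\alpha=1$ and any smooth class over $\Theta$ satisfies (M3), then $\operatorname{vr}(\Theta)\le r_{m,1}=\frac{m+1}{m(m+2)}$. This bound is attained.*

### 5.3. Enlarging the support of the model

The obstruction depends on the fitted densities being confined to the set which carries the data. In this subsection, densities and $R_\alpha$ refer to Lebesgue measure on $\mathbb R^m$.

Fix $\delta>0$. Let $E_M$ be the set of functions $u\ge0$ on $\mathbb R^m$ such that $\int u^\beta dx=1$, $u+M|x|^2$ is convex, and $u$ vanishes at distance more than $\delta$ from $K$.

**Proposition 2.** *For $M$ large enough, $E_M$ is nonempty, compact and uniformly Lipschitz, and for every probability $P$ on $K$, every projection of $P$ on $E_M$ has the same mean as $P$.*

## 6. Conclusion

Condition (M3) restricts the parameter set as well as the nuisance class. When it holds, the estimator is the sample moment whenever that moment lies in $\Theta$. When $\Theta$ is too large, no choice of smooth class makes it hold. For a mean, one can then decrease $\alpha$, as Theorem 5(c) quantifies on an interval, or use the class of Proposition 2.

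Two questions are left open. We have treated moment functions of the form $T(x)-\theta$, whereas [3] allows a general $g(x,\theta)$. Also, when $d\ge2$, $\alpha<1$ and the class does not have full support, Theorems 1 and 3 apply, but we do not know whether the exact criterion of Theorem 4 remains valid.

## 7. Appendix

### 7.1. Proof of Theorem 1

Let $\tilde v_t=u+t\lambda\cdot T+c_u(t\lambda)$ and $v_t=(\tilde v_t)_+$, and define

$$F(t)=\min_{w\in E}\int\varphi(w,v_t),\qquad 0\le t\le1 .$$

We have $\partial_v\varphi(w,v)=\beta v^{\beta-1}(v-w)$, so $F$ is Lipschitz. Also $F(0)=0$, and we must show that $F(1)=0$.

Fix $t\in(0,1)$ at which $F$ is differentiable. Write $v=v_t$, and let $w$ attain the minimum. Let $\ell\in\mathcal A$ be the right derivative of $s\mapsto\tilde v_s$ at $t$. For each $x$, the function $s\mapsto\tilde v_s(x)$ is concave and nonnegative at $0$. Therefore

$$t\ell\le\tilde v_t-\tilde v_0\le v .\tag{7.1}$$

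Where $v=0$ we thus have $\ell\le0$, and $v_s=0$ for all $s\ge t$. Comparing $F(s)$ with $\int\varphi(w,v_s)$ as $s\downarrow t$, dominated convergence gives

$$F'(t)\le\int_{\{v>0\}}\beta v^{\beta-1}(v-w)\,\ell .$$

By Proposition 1, $\tau(w)=\tau(v)$, so $\int(w^\beta-v^\beta)\ell=0$. Add this identity to the right side and discard the term $\int_{\{v=0\}}w^\beta\ell\le0$. We obtain

$$F'(t)\le\int_{\{v>0\}}r(w,v)\,\ell,\qquad r(w,v)=w^\beta-v^\beta-\beta v^{\beta-1}(w-v)\ge0 .\tag{7.2}$$

For real $w\ge0$ and $v>0$, the following two inequalities hold:

$$v\,r(w,v)\le\beta\,\varphi(w,v),\qquad r(w,v)\le c_1\,\varphi(w,v)^{\beta/(\beta+1)} .\tag{7.3}$$

The first follows from $\beta\varphi-vr=\beta\int_v^ws^{\beta-1}(s-v)\,ds\ge0$. For the second, homogeneity reduces us to $w+v=1$. On that segment $r$ is bounded, and $\varphi$ is continuous and vanishes only at $w=v$. Near that point $\varphi\asymp(w-v)^2$ and $r=O((w-v)^2)$.

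The functions $\ell$ are bounded uniformly in $t$. By (7.2), the second inequality in (7.3) and Jensen's inequality, $F'\le c_2F^{\beta/(\beta+1)}$ almost everywhere. Differentiating $(F+\varepsilon)^{1/(\beta+1)}$ and letting $\varepsilon\to0$ yields $F(t)\le c_3t^{\beta+1}$.

By (7.1), (7.2) and the first inequality in (7.3), $F'(t)\le\beta F(t)/t$ almost everywhere. We conclude as in Nagumo's uniqueness criterion for differential equations. The function $F(t)/t^\beta$ is nonnegative and nonincreasing on $(0,1]$, and it tends to $0$ at $0$. Hence $F\equiv0$. ∎

### 7.2. Proof of Theorem 3

Choose $S\in\mathcal A$ with $S(K)=[0,1]$, and a point $z$ with $S(z)=0$. The function $s\mapsto\int(s-S)_+^\beta-\int(S-s)_+^\beta$ is continuous and strictly increasing, and changes sign on $[0,1]$. So there are unique $s_*\in(0,1)$ and $\kappa>0$ with

$$\kappa(s_*-S)_+\in\mathcal U,\qquad \kappa(S-s_*)_+\in\mathcal U .\tag{7.4}$$

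Fix $\sigma>\kappa$, and put $H=\sigma s_*$ and $\theta_0=\int T$. Let $\Theta_0$ be the closure of

$$\{\tau(v):\ v\in\mathcal U,\ v\le u+3\sigma\text{ for some }u\in\mathcal U\text{ with }\tau(u)=\theta_0\}.$$

*Step 1: $\Theta_0\subset\operatorname{int}C$.* Otherwise there are such pairs $(u_k,v_k)$ with $\tau(v_k)\to\theta^*\in\partial C$. A supporting hyperplane at $\theta^*$ gives $\ell\in\mathcal A$, positive almost everywhere, with $\int\ell v_k^\beta\to0$. Thus $v_k\to0$ in measure.

Put $w_k=(v_k-3\sigma)_+\le\min(u_k,v_k)$. By bounded convergence $v_k-w_k\to0$ in $L^\beta$, so $\int w_k^\beta\to1$. Hence

$$\int|u_k^\beta-v_k^\beta|\le2\Big(1-\int w_k^\beta\Big)\to0 .$$

This gives $\theta^*=\theta_0\in\operatorname{int}C$, a contradiction.

*Step 2: two moves.* For each $w\in\mathcal U$, the intermediate value theorem gives $\lambda,\lambda'>0$ such that

$$\mathsf Lw=(w+H-\lambda S)_+\qquad\text{and}\qquad \mathsf Rw=(w-H+\lambda'S)_+$$

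belong to $\mathcal U$. Both are tilts of $w$.

By (7.4), $\int(H-\sigma S)_+^\beta>1$, and $\int((\sigma-\eta)S-H)_+^\beta>1$ for some $\eta>0$. Since $w\ge0$, it follows that $\lambda>\sigma$ and $\lambda'<\sigma-\eta$, whatever $w$.

For $t\in[0,1]$, comparison of masses shows that the intermediate tilt $(w+c-t\lambda S)_+$ has $c\le H$, and that $(w+c+t\lambda'S)_+$ has $c\le0$. All these tilts are therefore at most $w+\sigma$.

*Step 3: iteration.* Suppose that $E$ satisfies (M3) over $\Theta\supset\Theta_0$, and take $u\in E$ with mean $\theta_0$. Put $u_0=\mathsf Lu$ and $u_{n+1}=\mathsf R\mathsf Lu_n$. Then

$$u_{n+1}=\max\big(u_n-(\lambda_n-\lambda_n')S,\ \lambda_n'S-H,\ 0\big),\qquad\lambda_n-\lambda'_n>\eta .$$

By induction,

$$u_n(z)=u_0(z)\ge H,\qquad u_n\le\max\big(u_0-n\eta S,\ \sigma(S-s_*)_+\big)\le u+\sigma .\tag{7.5}$$

All intermediate tilts are at most $u+3\sigma$, so their means lie in $\Theta_0$. By Theorem 1, every $u_n$ belongs to $E$.

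By (7.5), $u_n(x)=0$ for large $n$ whenever $0<S(x)<s_*$. By (G), such points $x$ accumulate at $z$, where $u_n(z)\ge H$. This contradicts the equicontinuity of $E$. ∎

### 7.3. Proof of Theorem 4 when $d=1$

Sufficiency is Lemma 1. For necessity, normalize $T(K)=[0,1]$ and write $\Theta=[a,b]$. Suppose that $E$ satisfies (M3) and that $\Theta$ is not covered. By Lemma 2(c),

$$\text{no }u^-,u^+\in\mathcal U\text{ satisfy }\ u^+-u^-\in\mathcal A,\quad\tau(u^-)\le a,\quad\tau(u^+)\ge b .\tag{7.6}$$

By Lemma 2(b), (d) and Theorem 1, any element of $E$ can be tilted to any mean in $[a,b]$, and the result lies in $E$.

Call a *chain* a sequence in $E$ with $u_{n+1}=(u_n+\ell_{n+1})_+$ and $\ell_{n+1}\in\mathcal A$. With $L_n=\ell_1+\dots+\ell_n$, induction gives

$$V_n:=u_n-L_n=\max(u_0,-L_1,\dots,-L_n).\tag{7.7}$$

If $(L_n)$ is bounded, then $(V_n)$ is nondecreasing and relatively compact, so it converges uniformly. Since $u_{n+1}-u_n=\ell_{n+1}+V_{n+1}-V_n$, we obtain the following fact.

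(∗) *If $(L_n)$ is bounded, every limit point of the pairs $(u_n,u_{n+1})$ is a pair whose difference lies in $\mathcal A$.*

*Step 1: $E$ contains convex functions of $T$.* Let $E_c$ be the set of elements of $E$ of the form $\psi(T)$, with $\psi$ convex and continuous on $[0,1]$. It is stable under the tilts above.

Suppose that $u\in E$ is the pointwise limit on $\{0<T<1\}$ of functions $\psi_k(T)$, with the $\psi_k$ convex and uniformly bounded. The limit of the $\psi_k$ is bounded and convex on $(0,1)$, so it extends continuously to $[0,1]$. Since $\{0<T<1\}$ is dense in $K$, we get $u\in E_c$. In particular $E_c$ is closed.

To see that $E_c$ is nonempty, take a chain whose means are alternately $a$ and $b$. By (∗) and (7.6), $(L_n)$ is unbounded. The $L_n$ are affine in $T$, and they are uniformly bounded above because $L_n\le u_n$. Along a subsequence, therefore, $L_n\to-\infty$ at each point of $\{0<T<1\}$, and $u_n$ converges to some $u\in E$.

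At each such point, (7.7) gives $u_n=\max_{1\le j\le n}(L_n-L_j)$ for large $n$ in the subsequence. The right side is a convex function of $T$ which lies between $0$ and $u_n$ on $K$. Hence $u\in E_c$.

*Step 2: a chain which stays positive at an end point.* Let $T(z)=0$. Since $T>0$ almost everywhere, $c_u$ is strictly decreasing. So $u[\lambda](z)$ is continuous and nonincreasing in $\lambda$, and it is positive for $\lambda<0$. Tilting an element of $E_c$ to mean $b$ and then to mean $a$, we get $u_0\in E_c$ with mean $a$ and $u_0(z)>0$.

Fix $0<\varepsilon<u_0(z)$ and define a chain in $E_c$ as follows.

- Let $u_{2n+1}=u_{2n}[\lambda]$, where $\lambda\ge0$ is the first value at which the mean equals $b$ or the value at $z$ equals $\varepsilon$.
- Let $u_{2n+2}$ be the tilt of $u_{2n+1}$ with mean $a$.

Then $u_n(z)\ge\varepsilon$ for all $n$. By equicontinuity, all $u_n$ are positive on a fixed neighbourhood $U$ of $z$ in $K$. On $U$ no truncation occurs, so $L_n=u_n-u_0$ is bounded there. By (G), $\sup_U|\cdot|$ is a norm on $\mathcal A$, and hence $(L_n)$ is bounded.

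By (∗), a limit point $(u^-,u^+)$ of $(u_{2n},u_{2n+1})$ has its difference in $\mathcal A$. It satisfies $\tau(u^-)=a$, and either $\tau(u^+)=b$ or $u^+(z)=\varepsilon$. The first alternative is excluded by (7.6). Letting $\varepsilon\to0$ and using the compactness of $E_c$, we obtain $u^\pm=\psi^\pm(T)\in E_c$ with

$$u^+-u^-\in\mathcal A,\qquad\tau(u^-)=a,\qquad\psi^+(0)=0 .$$

*Step 3: comparison with the pair (7.4).* Take $S=T$ in (7.4), and let $a_*$ and $b_*$ be the means of the two functions there. We show that $a\ge a_*$.

The function $\psi^+$ is convex, nonnegative and zero at $0$, so it is nondecreasing. Since $\tau(u^+)\ge a$, Lemma 2(b) gives $\psi^-(t)=\psi^+(t)+\lambda(s-t)$ with $\lambda\ge0$. If $\lambda=0$ the two functions coincide, and we take $s=s_*$.

If $s\ge s_*$, then

$$\frac{\psi^-(t)}{s_*-t}=\lambda+\frac{\psi^+(t)+\lambda(s-s_*)}{s_*-t}$$

is nondecreasing on $[0,s_*)$.

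If $s<s_*$, then $\psi^\pm\ge0$ gives $\psi^+(t)\ge\lambda(t-s_*)_+$, so $\lambda\le\kappa$ by comparison of masses. Hence $\psi^-(t)-\kappa(s_*-t)$ is nondecreasing.

In both cases there is $t_0\in[0,s_*]$ such that $(t-t_0)\big(\psi^-(t)-\kappa(s_*-t)_+\big)\ge0$ on $[0,1]$. Therefore

$$a-a_*=\int(T-t_0)\big((u^-)^\beta-\kappa^\beta(s_*-T)_+^\beta\big)\ge0 .$$

Replacing $T$ by $1-T$ gives $b\le b_*$. The two functions in (7.4) differ by $\kappa(T-s_*)\in\mathcal A$, so they contradict (7.6). ∎

### 7.4. Proof of Theorem 4 when $\alpha=1$

Again only necessity needs proof. Assume (4.1), and let $E$ satisfy (M3). Norms and inner products are those of $L^2(\mu)$.

*Step 1: if a convex body $A\subset\Theta$ is covered, then $E$ itself contains a power family over $A$.* Let $p_\theta=f+\theta\cdot T$ be a power family over $A$. For $u\in E$ put $\bar u=u-\tau(u)\cdot T$ and $N(u)=\|\bar u-f\|^2$. As $\bar u-f\perp\mathcal A$,

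$$D_1(u,p_\theta)=N(u)+|\tau(u)-\theta|^2 .$$

Let $F(\theta)=\min\{N(u):u\in E,\ \tau(u)=\theta\}$. Proposition 1, applied to $p_\theta\mu$, gives $F(\theta)\le F(\theta')+|\theta-\theta'|^2$ for all $\theta,\theta'\in A$. Since $A$ is convex, $F$ is equal to a constant $F_0$ on $A$.

Take any $w\in E$ with $N(w)=F_0$ and $\tau(w)\in\operatorname{int}A$. For small $\lambda$, the tilt $v=w[\lambda]$ has a mean $\theta\in A$, and it belongs to $E$ by Theorem 1. Write $v=w+\ell+\pi$ with $\ell\in\mathcal A$, $\pi\ge0$ and $\pi v=0$. Since $\bar v-f=v-p_\theta$ is orthogonal to $\mathcal A$,

$$\langle\bar v-f,\bar v-\bar w\rangle=\langle v-p_\theta,\pi\rangle\le0 .$$

It follows that

$$F_0=N(w)\ge N(v)+\|\bar v-\bar w\|^2\ge F_0+\|\bar v-\bar w\|^2,$$

so $\bar v=\bar w$. Lemma 3 now applies to $\mathcal F=\{v\in E:\bar v=\bar w\}$ and proves the claim.

*Step 2.* Suppose that $\Theta$ is not covered. Fix $\theta_0\in\Theta$ and put $A_t=(1-t)\theta_0+t\Theta$ for $0<t\le1$. Support functions are additive, so

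$$\Delta(A_t)=(1-t)(1,\theta_0)+t\Delta(\Theta).$$

The set $\Gamma\setminus\{0\}$ is open, so by (4.2) $A_t$ is covered for small $t$. Let $t^*>0$ be the supremum of the $t$ for which it is covered.

By Step 1, for each $t<t^*$ the class $E$ contains a family $f_t+\theta\cdot T$, $\theta\in A_t$. Since $E$ is compact, the $f_t$ have a uniform limit point as $t\uparrow t^*$. Hence $A_{t^*}$ is covered, and so $t^*<1$.

By the maximality of $t^*$ and the openness of $\Gamma\setminus\{0\}$, we have $\Delta(A_{t^*})=0$. Thus $\Delta(\Theta)$ is a negative multiple of $(1,\theta_0)$. This cannot hold for two different points $\theta_0$. ∎

### 7.5. Proof of Theorem 5

For $\rho>0$ and $|y|\le1$ let

$$k_\rho(y)=\sup_{w\ge0}\big\{(y-\rho)(w+1)^\beta-(y+\rho)w^\beta\big\}.$$

The expression in braces equals $(y-\rho)[(w+1)^\beta-w^\beta]-2\rho w^\beta$. If $y\le\rho$ or $\beta=1$, the supremum is thus $y-\rho$, attained at $w(y)=0$. Otherwise, differentiation gives

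$$w(y)=\Big[\Big(\frac{y+\rho}{y-\rho}\Big)^\gamma-1\Big]^{-1},\qquad k_\rho(y)=\big[(y-\rho)^{-\gamma}-(y+\rho)^{-\gamma}\big]^{-1/\gamma}.$$

The maximizer $w(y)$ is continuous. The function $k_\rho$ is increasing in $y$ and has the sign of $y-\rho$.

The function $J(\rho)=\int_0^1y^\beta k_\rho(y)\,dy$ is finite, convex and strictly decreasing, and $J(1)<0$. Since $k_\rho(y)\ge y-\rho$, it is nonnegative at $(\beta+1)/(\beta+2)$. It therefore has a unique zero. The equation $J(\rho)=0$ is (5.1) for $\alpha<1$ and gives $2/3$ for $\alpha=1$. So this zero is $\rho_\alpha$, and

$$\frac{\beta+1}{\beta+2}\le\rho_\alpha<1 .\tag{7.8}$$

(a) By Theorem 4 there are $u^-,u^+\in\mathcal U$ with means $a$ and $b$, and with $u^+-u^-=\lambda(x-s)$, $\lambda>0$. Put $q^\pm=(u^\pm)^\beta$ and $\rho=(b-a)/2$. Then

$$0=\int_{-1}^1\big\{x(q^+-q^-)-\rho(q^++q^-)\big\}\,dx .$$

Taking $w=\min(u^+,u^-)/(\lambda|x-s|)$ in the definition of $k_\rho$ shows that the integrand is at most $\lambda^\beta|x-s|^\beta k_\rho\big(x\operatorname{sign}(x-s)\big)$. Change $x$ into $-x$ on $\{x<s\}$ and discard the negative values of the variable, where $k_\rho<0$. This gives

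$$0\le\int_0^1y^\beta k_\rho(y)\,\chi(s/y)\,dy,\qquad\chi(t)=(1-t)_+^\beta+(1+t)_+^\beta .$$

The function $\chi$ is positive, even and convex, so $\chi(s/y)$ is nonincreasing in $y>0$. Since $k_\rho(y)$ has the sign of $y-\rho$, the last integral is at most $\chi(s/\rho)J(\rho)$. Hence $J(\rho)\ge0$, that is, $\rho\le\rho_\alpha$.

(b) Take $w(\cdot)$ corresponding to $\rho_\alpha$, and put $u^\pm(x)=\kappa\big(|x|\,w(|x|)+x_\pm\big)$. By symmetry, one constant $\kappa$ normalizes both functions, and their difference is $\kappa x$. Moreover,

$$\int_{-1}^1(x-\rho_\alpha)(u^+)^\beta\,dx=\kappa^\beta J(\rho_\alpha)=0 .$$

So their means are $\pm\rho_\alpha$, and Lemmas 2(c) and 1 give the class.

For $\rho<\rho_\alpha$, replace $|x|\,w(|x|)$ by a positive even Lipschitz function, uniformly so close to it that $\tau(u^+)>\rho$. The family in Lemma 2(c) is then uniformly Lipschitz and bounded away from $0$.

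(c) Write $\rho=\rho_\alpha$, $\varepsilon=1-\rho$ and $\xi=\varepsilon^\gamma\in(0,1)$. By (7.8), $\varepsilon\to0$ and $\rho^\beta\ge e^{-1}$. The left side of (5.1), raised to the power $\gamma$, therefore tends to $1$.

The right side lies between $\varepsilon k_\rho(\rho+\varepsilon/2)/(2e)$ and $\varepsilon k_\rho(\rho+\varepsilon)$. For $\eta\in\{\frac12,1\}$,

$$\big(\varepsilon k_\rho(\rho+\eta\varepsilon)\big)^{-\gamma}=\frac{\eta^{-\gamma}-\xi(2\rho+\eta\varepsilon)^{-\gamma}}{\xi^2}=\frac{1-\xi+o(1)}{\xi^2}.$$

Hence $\xi^2=1-\xi+o(1)$, and $\xi\to(\sqrt5-1)/2$. Finally, $\alpha/\gamma\to1$. ∎

### 7.6. Proof of Theorem 6

(a) For a unit vector $e$ let $u_e=\kappa(|x|+e\cdot x)\in\mathcal U$, where $\kappa$ does not depend on $e$. Let $\varrho$ and $\omega$ be the radius and direction of a uniform point of $K$. The mean of $u_e$ is

$$\frac{\mathbb E\varrho^{\beta+1}}{\mathbb E\varrho^\beta}\cdot\frac{\mathbb E\,\omega_1(1+\omega_1)^\beta}{\mathbb E(1+\omega_1)^\beta}\;e=\frac{m+\beta}{m+\beta+1}\cdot\frac{\beta}{m+\beta-1}\;e=r_{m,\alpha}\,e .$$

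Here we used that $(1+\omega_1)/2$ has the Beta$(\frac{m-1}2,\frac{m-1}2)$ law for $m\ge2$; the case $m=1$ is immediate.

Lemma 2(c) joins $u_{-e}$ to $u_e$ inside $\kappa|x|+\mathcal A$. By symmetry, the means along this path fill the diameter in direction $e$. So the ball of radius $r_{m,\alpha}$ is covered. Replacing $|x|$ by $|x|+\varepsilon$, with $\varepsilon$ small, covers any smaller ball by positive functions.

(b), (c) By Theorem 2 or Theorem 4 there is a power family $(u_\theta)$ over $\Theta$. Let $u$ be a member with the largest integral. Then $u_\theta=u+\lambda_\theta\cdot x+c_\theta$ with $c_\theta\le0$. With $\Lambda=\{\lambda_\theta:\theta\in\Theta\}$, a compact set, nonnegativity gives $u(x)\ge h_\Lambda(-x)$.

Urysohn's inequality [12] states that $\operatorname{vr}(A)\le\mathbb E\,h_A(\omega)$ for every compact convex set $A$. Applying it to the convex hull of $\Lambda$, we get

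$$1\ge\int u\ge\frac m{m+1}\,\mathbb E\,h_\Lambda(\omega)\ge\frac m{m+1}\operatorname{vr}(\Lambda).$$

If $\alpha=1$, then $\theta=\tau(u)+\lambda_\theta/(m+2)$. This gives the bound in (c), which is attained by (a) and Lemma 1.

If $\alpha<1$, the map $\Phi(\lambda)=\tau(u[\lambda])$ is $C^1$ by the implicit function theorem. With $v=u[\lambda]$ and $\bar x$ the barycentre of $v^{\beta-1}\mu$,

$$D\Phi=\beta\int(x-\bar x)(x-\bar x)^\top v^{\beta-1}.$$

This matrix is positive semidefinite, with trace at most $\beta\int|x|^2v^{\beta-1}\le\beta$. Its determinant is therefore at most $(\beta/m)^m$. Since $\Theta=\Phi(\Lambda)$, we get $\operatorname{vr}(\Theta)\le(\beta/m)\operatorname{vr}(\Lambda)$, which proves (b). ∎

### 7.7. Proof of Proposition 2

Let $\mathcal S$ be the set of all $u\ge0$ in $L^{\beta+1}(\mathbb R^m)$ with $u+M|x|^2$ convex, without any condition on mass or support. For $u\in\mathcal S$ and each $y$ there is a paraboloid

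$$\pi_y(x)=M\big(r_y^2-|x-a_y|^2\big)\le u(x),$$

with equality at $y$. In particular $|y-a_y|\le r_y$. For $s>0$,

$$\int u^s\,dx\ge\int(\pi_y)_+^s\,dx=c_{s,m}\,M^s\,r_y^{2s+m}.\tag{7.9}$$

Since $u=\sup_y(\pi_y)_+$, a bound on $\int u^s\,dx$ bounds both the sup norm and the Lipschitz constant of $u$. With $s=\beta$, this shows that $E_M$ is uniformly Lipschitz and compact. With $s=\beta+1$, it shows that the sublevel sets of $R_\alpha(\cdot,P)$ in $\mathcal S$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and Fatou's lemma, $R_\alpha(\cdot,P)$ attains its minimum on $\mathcal S$.

Let $u$ be any minimizer and $\ell$ an affine function. For $|\varepsilon|\le1$, the functions

$$u_\varepsilon=\sup_{y\in K}(\pi_y+\varepsilon\ell)_+$$

belong to $\mathcal S$ and vanish outside a fixed ball. We have $u_0\le u$, with equality on $K$, so $u=u_0$ by minimality. Moreover $u_\varepsilon\le(u+\varepsilon\ell)_+$ everywhere, and $u_\varepsilon\ge u+\varepsilon\ell$ on $K$. Hence

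$$0\le R_\alpha(u_\varepsilon,P)-R_\alpha(u,P)\le(\beta+1)\,\varepsilon\Big(\int\ell u^\beta\,dx-\int\ell\,dP\Big)+o(\varepsilon).$$

Both signs of $\varepsilon$ are allowed, so $u^\beta$ is a probability density with the same mean as $P$.

By (7.9) with $s=\beta$, we have $2r_y\le\delta$ for all $y$ once $M$ exceeds a constant depending only on $m$, $\alpha$ and $\delta$. Then $u=u_0\in E_M$. So the projections of $P$ on $E_M$ are exactly the minimizers on $\mathcal S$, and they have the mean of $P$. ∎

## References

[1] A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones, Robust and efficient estimation by minimising a density power divergence, *Biometrika* 85 (1998), 549–559.

[2] L. Bondesson, A generalization of Poincaré's characterization of exponential families, *J. Statist. Plann. Inference* 63 (1997), 147–155.

[3] M. Broniatowski and J. Moutsouka, Divergence and model adequacy, a semiparametric case study, arXiv:2507.21878 (2025).

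[4] I. Csiszár and F. Matúš, Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities, *Kybernetika* 48 (2012), 637–689.

[5] M. Duerinckx, C. Ley and Y. Swan, Maximum likelihood characterization of distributions, *Bernoulli* 20 (2014), 775–802.

[6] A. Gayen and M. A. Kumar, Projection theorems and estimating equations for power-law models, *J. Multivariate Anal.* 184 (2021); arXiv:1905.01434.

[7] A. Gayen and M. A. Kumar, Generalized Fisher–Darmois–Koopman–Pitman theorem and Rao–Blackwell type estimators for power-law distributions, arXiv:2205.00530.

[8] C. Gouriéroux, A. Monfort and A. Trognon, Pseudo maximum likelihood methods: theory, *Econometrica* 52 (1984), 681–700.

[9] R. Koenker and I. Mizera, Quasi-concave density estimation, *Ann. Statist.* 38 (2010), 2998–3027.

[10] E. Melan, Zur Plastizität des räumlichen Kontinuums, *Ingenieur-Archiv* 9 (1938), 116–126.

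[11] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* 26 (1977), 347–374.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014, Chapter 7.
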